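# Sharp Post-selection Confidence Regions from Entrywise Bounds on the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuchibhotla, Brown, Buja, George and Zhao (2018) build confidence regions, valid after arbitrary variable selection, from two bounds on the entrywise errors of the sample second moments. They leave open whether the volume of these regions is optimal. We find the smallest regions that the same two bounds justify. For a model with $s$ covariates and small error bounds, the ratio of the new volume to the old is asymptotically the probability that a certain random mapping has no cycle of even length. The infimum of this probability behaves like $0.822\,s^{-1/4}$, so the possible gain is polynomial in $s$, not exponential.

We then consider all procedures based on $n$ independent and identically distributed observations of $p\to\infty$ covariates. For fixed $s$ and $\log p=o(n)$, we construct bounded distributions on which the ratio cannot be improved beyond a factor $1-\varepsilon$. The bound on the data depends on $s$ and $\varepsilon$. For $2\le s\le p^{1/3}$ and $s^2\log p=o(n)$, the rate $\sqrt{s\log p/n}$ per coordinate is minimax over distributions with bounded fourth moments, entries at most $\sqrt s$, and sparse eigenvalues bounded below.

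## 1. Introduction and Motivation

### 1.1 Motivation of the Problem

Analysts commonly decide which covariates to keep after seeing the data, and classical confidence statements do not survive such decisions. Berk et al. (2013) restored validity by covering the coefficients of all submodels at once. Bachoc, Preinerstorfer and Steinberger (2020) weakened the distributional assumptions. Exact calibration of either method involves a maximum over all submodels, which is seldom feasible.

Kuchibhotla, Brown, Buja, George and Zhao (2018), henceforth KBBGZ, found a shortcut. Every least squares target is a function of one matrix of second moments. An entrywise bound on the error in that matrix, followed by Hölder's inequality, therefore gives a confidence region in every submodel. The argument needs neither a correct model nor independence. It also applies when the moments are estimated from incomplete or corrupted data.

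One might expect so simple an argument to be wasteful. A constant lost in each of $s$ coordinates would cost a factor exponential in $s$ in volume. KBBGZ suspect that their volume has the optimal rate, but they have no lower bound. This suggests two questions.

**(Q1)** How much smaller can the regions be made if only the entrywise bounds are known?

**(Q2)** Can a procedure that sees independent raw observations always do better than that?

### 1.2 Overview

Our contributions are the following.

1. We identify the smallest regions implied by the entrywise bounds. They lie inside the regions of KBBGZ and have the same coverage guarantee. Membership can be checked in $O(s^2)$ operations.
2. We compute their volume. If the bound for the Gram matrix is small compared with $s^{-2}$ times the model's smallest eigenvalue, the ratio of volumes is asymptotically the probability $q$ that a weighted random mapping has no even cycle. We determine the order of $q$ for all weights.
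3. We answer (Q2) negatively for each fixed $s$, when $p\to\infty$ and $\log p=o(n)$. Near any bounded distribution with sparse eigenvalues bounded below, there is a family on which no valid procedure improves appreciably on $q$. The procedure may use the raw data and report sets of any shape.
4. For growing $s$, we prove that the rate of KBBGZ is minimax over the fourth moment class described in the abstract.

The lower bounds are worst-case statements. Much smaller regions exist for particular distributions, as explained in Section 6.

Section 2 formulates the problem. Section 3 constructs the regions, Section 4 computes their volume, and Section 5 gives the lower bounds for independent observations. Sections 6 and 7 discuss limitations and open questions. The longer proofs are in Appendices A–D.

## 2. Notation and Problem Formulation

### 2.1 Notation Related to Matrices and Regression

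Write $[s]=\{1,\dots,s\}$. For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Lebesgue measure is denoted by $\mathbf{Leb}$. Subvectors and principal submatrices are written $v(M)$ and $A(M)$.

An observation is $Z=(Y,X)\in\mathbb R^{1+p}$, with the response as coordinate $0$. Set
$$\hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \hat\Gamma=\frac1n\sum_{i=1}^nX_iY_i,$$
and let $\Sigma,\Gamma$ be their expectations. In Sections 3 and 4, $(\hat\Sigma,\hat\Gamma)$ may be any estimator of $(\Sigma,\Gamma)$ with $\hat\Sigma$ symmetric, as in Section 6 of KBBGZ.

A model is a set $M\subseteq[p]$. We write $s=|M|$ and number its members $1,\dots,s$. The target and its estimator solve $\Sigma(M)\beta_M=\Gamma(M)$ and $\hat\Sigma(M)\hat\beta_M=\hat\Gamma(M)$. Finally, $\Lambda(s)=\min_{|M|=s}\lambda_{\min}(\Sigma(M))$.

### 2.2 Problem Formulation

Let $\alpha\in(0,1)$, and let $\gamma,\delta>0$ satisfy
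$$\mathbb P(\mathcal E)\ge1-\alpha,\qquad \mathcal E=\{\|\hat\Gamma-\Gamma\|_\infty\le\gamma,\ \|\hat\Sigma-\Sigma\|_\infty\le\delta\}.\tag{2.1}$$
These are the joint quantiles $C_n^\Gamma(\alpha)$ and $C_n^\Sigma(\alpha)$ of KBBGZ. For $\theta\in\mathbb R^s$, define the score $r_M(\theta)=\hat\Gamma(M)-\hat\Sigma(M)\theta$ and the weights
$$w(\theta)=(w_0,\dots,w_s)=(\gamma,\delta|\theta_1|,\dots,\delta|\theta_s|),\qquad W(\theta)=\sum_{j=0}^sw_j .$$
The two regions of KBBGZ are
$$\hat{\mathcal R}_M=\{\theta:\|r_M(\theta)\|_\infty\le W(\theta)\},\qquad \hat{\mathcal R}^\dagger_M=\{\theta:\|r_M(\theta)\|_\infty\le W(\hat\beta_M)\}.$$

A *procedure* assigns a set $\hat{\mathcal C}_M\subseteq\mathbb R^s$ to each model of size $s$. It may be randomized, and the sets have jointly measurable graphs. It is *valid on* a class $\mathcal P_n$ of laws of $Z$ if, for $n$ independent observations from $P$,
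$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}\mathbb P\big(\beta_M\in\hat{\mathcal C}_M\text{ for all }|M|=s\big)\ge1-\alpha .$$
By Theorem 3.1 of KBBGZ, this is the same as coverage after every rule that selects a model of size $s$.

### 2.3 Related Approaches

Earlier tightness results concern particular shapes of regions. KBBGZ exhibit, for fixed covariates, a selection rule under which their coverage is exact. Kuchibhotla, Brown, Buja and Cai (2019) make a similar point about max-$|t|$ rectangles. Neither argument bounds the volume of competing regions of other shapes.

The deterministic part of our problem has a history in numerical analysis. The region $\hat{\mathcal R}_M$ is the solution set of an interval linear system, as described by Oettli and Prager (1964). Our region is the *symmetric solution set* studied by Alefeld, Kreinovich and Mayer (1997). Hladík (2008) describes that set, for general tolerances, by exponentially many inequalities.

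The geometry is a weighted version of that of degree sequences of graphs. Proposition 3.1 extends inequalities of Koren (1973). The determinant calculation in Theorem 4.1 extends that of Stanley (1991), who treats equal weights without diagonal or response terms. We also use the known connection between random mappings and the birthday problem (Pitman, 2001). To our knowledge, the volume comparison and the statistical lower bounds are new.

## 3. The Smallest Regions Implied by Entrywise Bounds

### 3.1 Validity and Minimality

Hölder's inequality treats the rows of $\hat\Sigma-\Sigma$ separately, although the matrix is symmetric. To keep this information, define
$$\mathcal Z(\theta)=\{e+E\theta:\ \|e\|_\infty\le\gamma,\ E=E^\top,\ \|E\|_\infty\le\delta\}$$
and
$$\hat{\mathcal S}_M=\{\theta:\ r_M(\theta)\in\mathcal Z(\theta)\}.$$

**Theorem 3.1.**

(a) *We have $\hat{\mathcal S}_M\subseteq\hat{\mathcal R}_M$. Under (2.1), $\mathbb P(\beta_M\in\hat{\mathcal S}_M\text{ for all }M)\ge1-\alpha$.*

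(b) *Let $\hat{\mathcal C}_M$ be computed from $(\hat\Sigma,\hat\Gamma,\gamma,\delta)$ and independent randomization. Suppose it covers $\beta_M$ with probability at least $1-\alpha$ for every $\Sigma\succ0$, every $\Gamma$, and every estimator satisfying (2.1). Then at every input with $\lambda_{\min}(\hat\Sigma)>s\delta$, its expected volume is at least $(1-\alpha)\mathbf{Leb}(\hat{\mathcal S}_M)$. If it is not randomized, it contains $\hat{\mathcal S}_M$ at every such input.*

*Proof.* The inclusion is Hölder's inequality. On $\mathcal E$, for every $M$,
$$r_M(\beta_M)=(\hat\Gamma-\Gamma)(M)+(\Sigma-\hat\Sigma)(M)\beta_M\in\mathcal Z(\beta_M).$$

For (b), fix the input and $\theta\in\hat{\mathcal S}_M$. Write $r_M(\theta)=e+E\theta$, and extend $e,E$ by zeros outside $M$. Put $\Sigma=\hat\Sigma+E$ and $\Gamma=\hat\Gamma-e$. Then $\Sigma\succ0$ because $\|E\|_{op}\le s\delta$, and $\beta_M=\theta$. The estimator that always equals the given input satisfies (2.1). Hence $\theta$ is covered with probability at least $1-\alpha$, which means surely if there is no randomization. Integrating over $\theta$ gives the volume bound. ∎

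### 3.2 Computation

For $A\subseteq[s]$, write $w(A)=\sum_{j\in A}w_j$.

**Proposition 3.1.** *Let $w=w(\theta)$, $W=W(\theta)$ and $x_j=\operatorname{sgn}(\theta_j)r_j$, where $\operatorname{sgn}(0)=1$. Then $r\in\mathcal Z(\theta)$ if and only if $\|r\|_\infty\le W$ and*
$$\sum_{j\in A}w_j(W-x_j)+\sum_{j\in B}w_j(W+x_j)\ \ge\ 2\,w(A)\,w(B)\tag{3.1}$$
*for all disjoint $A,B\subseteq[s]$. These conditions can be checked in $O(s^2)$ operations. Moreover,*
$$\tfrac12[-W,W]^s\subseteq\mathcal Z(\theta)\subseteq[-W,W]^s.\tag{3.2}$$

*Proof.* Changing signs of coordinates reduces the claim to $\theta\ge0$. The support function of $\mathcal Z(\theta)$ is then
$$H_\theta(u)=\sum_j(w_0+w_j)|u_j|+\sum_{j<k}|w_ku_j+w_ju_k| .$$
A coordinate with $w_j=0$ enters only through $W|u_j|$. It contributes a Cartesian factor $[-W,W]$ and plays no part in (3.1). We may therefore assume all $w_j>0$ and substitute $u_j=w_ja_j$, which gives
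$$H_\theta(u)=\sum_jw_j(w_0+w_j)|a_j|+\sum_{j<k}w_jw_k|a_j+a_k| .$$

Let $a^t_j=\operatorname{sgn}(a_j)\mathbb 1\{|a_j|>t\}$. Each of $a_j$, $|a_j|$ and $|a_j+a_k|$ is the integral over $t>0$ of the same expression in $a^t$. Thus $u^\top x\le H_\theta(u)$ need only be checked for $a=\mathbb 1_A-\mathbb 1_B$ with $A,B$ disjoint. For this choice,
$$H_\theta(u)=W\{w(A)+w(B)\}-2w(A)w(B),$$
which gives (3.1).

Adding a common set $I$, disjoint from $A\cup B$, to both $A$ and $B$ increases the left side of (3.1) by $2Ww(I)$ and the right side by no more. So we may impose (3.1) for all pairs $A,B$. For fixed $B$, the worst choice of $A$ is $\{j:W-x_j<2w(B)\}$, and similarly for fixed $A$. It therefore suffices to let $A$ consist of the largest $x_j$ and $B$ of the smallest. After sorting and forming partial sums, there are $(s+1)^2$ checks of constant cost.

Finally, let $\|r\|_\infty\le W/2$ and let $A,B$ be disjoint. The left side of (3.1) is at least $\frac12\{w(A)+w(B)\}^2\ge2w(A)w(B)$. This proves (3.2). ∎

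## 4. Lebesgue Measure of the Regions

### 4.1 Connection to Random Mappings

The inclusions (3.2) leave room for a gain of $2^s$ in volume. The actual gain is far smaller.

Let $f:[s]\to\{0,1,\dots,s\}$ have independent values with $\mathbb P(f(j)=k)=w_k/W$. Iterating $f$ from any point leads either to $0$, where the iteration stops, or into a cycle. A fixed point is a cycle of length one. Define
$$q(w)=\mathbb P(f\text{ has no cycle of even length}).$$

**Theorem 4.1.** *For every $\theta\in\mathbb R^s$,*
$$\mathbf{Leb}(\mathcal Z(\theta))=(2W(\theta))^s\,q(w(\theta)).$$

*Proof.* Again assume $\theta\ge0$. The set $\mathcal Z(\theta)$ is a sum of segments $[-v,v]$, one for each pair $\{j,k\}$ with $j\in[s]$ and $0\le k\le j$. Regard these pairs as the edges of a graph on $\{0,\dots,s\}$, with loops allowed. In terms of the standard basis, the vector $v$ of an edge is

- $w_0\mathbf e_j$ for the edge $\{j,0\}$;
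- $w_j\mathbf e_j$ for the loop at $j$;
- $w_k\mathbf e_j+w_j\mathbf e_k$ for the edge $\{j,k\}$ with $1\le k<j$.

In all cases the entry of $v$ in row $j$ is the weight of the other endpoint.

The volume of a sum of segments $[-v,v]$ in $\mathbb R^s$ equals $2^s\sum|\det(v_1,\dots,v_s)|$, the sum running over all sets of $s$ segments (Shephard, 1974). Fix a set of $s$ edges and expand its determinant over permutations. A contributing term assigns to each $j\in[s]$ a different edge $\{j,f(j)\}$, and its absolute value is $\prod_jw_{f(j)}$. The terms thus correspond to the mappings $f$ that have this edge set and no cycle of length two.

In the graph of such a mapping, the component of $0$ is a tree, and every other component contains exactly one cycle. The assignment is forced on all edges outside the cycles, and on loops. A cycle of length $\ell\ge3$ can be traversed in either direction. Reversing it preserves $\prod_jw_{f(j)}$ and composes the assignment with an $\ell$-cycle, so the sign is multiplied by $(-1)^{\ell-1}$.

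If there is an even cycle, the terms therefore cancel in pairs. Otherwise they all have the same sign. Summing over edge sets gives
$$\mathbf{Leb}(\mathcal Z(\theta))=2^s\sum_{f\text{ without even cycles}}\ \prod_{j=1}^sw_{f(j)}=(2W)^sq(w).\qquad∎$$

### 4.2 Size of the Improvement

Let $q_s=q(0,1,\dots,1)$, the value for a uniform random mapping of $[s]$ into itself.

**Proposition 4.1.** *For every nonzero $w\in[0,\infty)^{s+1}$,*
$$\frac13\left(\frac{\|w\|_2}{\|w\|_1}\right)^{1/2}\le q(w)\le4\left(\frac{\|w\|_2}{\|w\|_1}\right)^{1/2},\qquad q(w)\ge q_s .$$
*As $s\to\infty$,*
$$s^{1/4}q_s\to\sqrt{2/\pi}\int_0^\infty x^{1/2}e^{-x^2/2}\,dx=0.822\ldots$$

*Proof.* See Appendix A. ∎

For example, $q_2=3/4$, $q_3=2/3$ and $q_{10}\approx0.477$.

### 4.3 Comparison with the Regions of KBBGZ

The set $\mathcal Z(\theta)$ changes as $\theta$ moves through the region. The next theorem controls this effect.

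**Theorem 4.2.** *Suppose $\hat\Sigma(M)\succ0$ and $\eta:=s\delta/\lambda_{\min}(\hat\Sigma(M))\le1/4$. Put $\hat w_M=w(\hat\beta_M)$. Then*
$$e^{-4s\eta}\,q(\hat w_M)\le\frac{\mathbf{Leb}(\hat{\mathcal S}_M)}{\mathbf{Leb}(\hat{\mathcal R}_M)}\le e^{4s\eta}\,q(\hat w_M).$$
*The same bounds hold with $\hat{\mathcal R}_M^\dagger$ in place of $\hat{\mathcal R}_M$.*

*Proof.* Write $\hat W=W(\hat\beta_M)$, $\mathcal Z=\mathcal Z(\hat\beta_M)$ and $r=r_M(\theta)=\hat\Sigma(M)(\hat\beta_M-\theta)$. Let $H$ be the support function of $\mathcal Z$, and let $t$ be the least nonnegative number with $r\in t\mathcal Z$. We have
$$\delta\|\theta-\hat\beta_M\|_1\le\frac{\delta\sqrt s\,\|r\|_2}{\lambda_{\min}(\hat\Sigma(M))}\le\eta\|r\|_\infty.\tag{4.1}$$
By (3.2), $\|r\|_\infty\le t\hat W$ and $\hat W\|u\|_1\le2H(u)$. Hence
$$|H_\theta(u)-H(u)|\le\delta\|\theta-\hat\beta_M\|_1\|u\|_1\le2\eta tH(u).$$
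Thus $t\le1-2\eta t$ implies $r\in\mathcal Z(\theta)$, and $r\in\mathcal Z(\theta)$ implies $t\le1+2\eta t$. That is,
$$\frac{\mathcal Z}{1+2\eta}\subseteq r_M(\hat{\mathcal S}_M)\subseteq\frac{\mathcal Z}{1-2\eta}.\tag{4.2}$$
Similarly, (4.1) places $r_M(\hat{\mathcal R}_M)$ between the multiples $(1+\eta)^{-1}$ and $(1-\eta)^{-1}$ of the cube $r_M(\hat{\mathcal R}_M^\dagger)=[-\hat W,\hat W]^s$.

The affine bijection $r_M$ preserves ratios of volumes. Apply Theorem 4.1, and note that $(1+\eta)/(1-2\eta)$ and $(1+2\eta)/(1-\eta)$ are at most $e^{4\eta}$ for $\eta\le1/4$. ∎

**Remark 4.1** (Answer to (Q1)). If $s\eta\to0$, the ratio of volumes is $(1+o(1))q(\hat w_M)$. The total volume can then be divided by a factor of order at most $s^{1/4}$. Suppose only that $\eta\to0$, which corresponds to assumption (A1) of KBBGZ. The ratio per coordinate, meaning its $s$-th root, is at least $e^{-4\eta}q_s^{1/s}$. It tends to one as $s\to\infty$. ⋄

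**Remark 4.2** (A Convex Version). By (4.2), the polytope $\hat\beta_M+(1-2\eta)^{-1}\hat\Sigma(M)^{-1}\mathcal Z(\hat\beta_M)$ contains $\hat{\mathcal S}_M$ when $\eta\le1/4$. It can be reported in such models without loss of coverage. ⋄

## 5. Lower Bounds for Independent Observations

### 5.1 The Exact Constant for Fixed Model Size

Theorem 3.1(b) uses errors chosen adversarially. Sampling errors have more structure, and the raw data reveal their covariance. Nevertheless, selection among many models can reproduce the adversary.

**Theorem 5.1.** *Fix $s\ge1$, $\varepsilon\in(0,1)$ and $\lambda,\kappa>0$. There is $K=K(s,\varepsilon,\lambda,\kappa)$ with the following property. Let $p\to\infty$ with $\log p=o(n)$. For each $n$, let $P_0$ be any law on $[-1,1]^{p+1}$ with $\Lambda(s)\ge\lambda$. For large $n$, there are a family $\mathcal P_n$ of laws on $[-K,K]^{p+1}$ and numbers $0<\delta\le K\sqrt{\log p/n}$ and $\gamma=\kappa\delta$ such that:*

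(a) *Each $P\in\mathcal P_n$ is within $\varepsilon$ of $P_0$ in total variation and in every second moment, and has $\Lambda(s)\ge\lambda/2$.*

(b) *$\mathbb P(\mathcal E)\to1$ uniformly over $\mathcal P_n$.*

(c) *For every procedure valid on $\mathcal P_n$, there are laws $P_n\in\mathcal P_n$ under which, with probability at least $1-\alpha-o(1)$,*
$$\mathbf{Leb}(\hat{\mathcal C}_M)\ge(1-\varepsilon)\,\mathbf{Leb}(\hat{\mathcal S}_M)$$
*for at least a fraction $1-\varepsilon$ of all models of size $s$.*

*Proof.* See Appendix C. ∎

By (a), (b) and Theorem 4.2, with probability tending to one,
$$\mathbf{Leb}(\hat{\mathcal S}_M)=(1+o(1))\,q(\hat w_M)\,\mathbf{Leb}(\hat{\mathcal R}_M)$$
uniformly over these models. On $\mathcal P_n$, the factor $q$ is therefore attained and, up to $1-\varepsilon$, best possible.

**Remark 5.1** (The Exceptional Probability). The probability $1-\alpha$ in (c) cannot be increased. By (b), a procedure remains valid if it reports empty sets with probability $\alpha$ and the sets $\hat{\mathcal S}_M$ otherwise. ⋄

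**Remark 5.2** (Idea of the Construction). For each entry of $(\hat\Sigma(M),\hat\Gamma(M))$, up to symmetry, we provide $N$ independent sources of error. Choosing the model amounts to choosing one source for each entry. The standardized errors of $N$ sources spread across nearly all of $[-\sqrt{2\log N},\sqrt{2\log N}]$. A selection rule can thus approximate any symmetric error pattern permitted by $\mathcal E$. ⋄

### 5.2 The Rate for Growing Model Size

Proposition 4.1 of KBBGZ gives the rate $\sqrt{s\log p/n}$ per coordinate, and the remark after it asks whether this is optimal. The leading term in their bound on the quantiles depends only on fourth moments. We show that the rate is optimal over a class defined by such moments.

Let $\mathcal Q_n$ consist of the laws with $\Lambda(s)\ge1/4$ for which $\mathbb E Z(j)^4\le2$ and $|Z(j)|\le\sqrt s$ for all $j$.

**Theorem 5.2.** *There are universal constants $c,C>0$ such that the following holds whenever $p\to\infty$, $2\le s\le p^{1/3}$ and $s^2\log p=o(n)$.*

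(a) *With $\gamma=\delta=4\sqrt{\log p/n}$, the regions $\hat{\mathcal R}_M$ are valid on $\mathcal Q_n$. With probability tending to one uniformly over $\mathcal Q_n$,*
$$\max_{|M|=s}\mathbf{Leb}(\hat{\mathcal R}_M)^{1/s}\le C\sqrt{s\log p/n}.$$

(b) *For every procedure valid on $\mathcal Q_n$, there are laws $P_n\in\mathcal Q_n$ under which, with probability at least $1-\alpha-o(1)$,*
$$\mathbf{Leb}(\hat{\mathcal C}_M)^{1/s}\ge c\sqrt{s\log p/n}$$
*for all but a vanishing fraction of the models of size $s$.*

*Proof.* See Appendix D. ∎

## 6. Discussion of the Results

The regions $\hat{\mathcal S}_M$ need no new calibration. They cover on the same event as $\hat{\mathcal R}_M$, so the bootstrap of KBBGZ applies unchanged. The gain is largest when the fitted coefficients have comparable magnitudes and $\gamma$ is at most of order $\delta\|\hat\beta_M\|_2$. For fixed covariates one may take $\delta=0$, and the two regions coincide.

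The examples in Section 5 rely on rare, large observations. The constant $K$ in Theorem 5.1 grows with $s$, and Theorem 5.2 permits entries of size $\sqrt s$. Neither theorem determines the rate in $s$ when the sub-Weibull norms of the coordinates stay bounded.

Stronger joint assumptions do change the answer. For jointly sub-Gaussian observations with $\Lambda(s)$ bounded below and $n$ large enough, the bounds of Kuchibhotla et al. (2018b) justify Euclidean balls with radius of order $\sqrt{s\log(ep/s)/n}$. The $s$-th root of their volume has order $\sqrt{\log(ep/s)/n}$.

## 7. Conclusions and Future Directions

The regions of KBBGZ discard one piece of information contained in their entrywise bounds, namely the symmetry of the Gram matrix. For small error bounds, restoring it multiplies the volume by the probability that a random mapping has no even cycle. For fixed model size, access to independent raw observations allows no further uniform improvement.

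Two questions remain. The first is whether the ratio of total volumes is still of order $q(\hat w_M)$ when $\eta\to0$ but $s\eta$ is large. The second is whether Theorem 5.1 has a version with a sharp constant when $s$ grows as a power of $p$.

## References

Alefeld, G., Kreinovich, V. and Mayer, G. (1997). On the shape of the symmetric, persymmetric, and skew-symmetric solution set. *SIAM J. Matrix Anal. Appl.* 18.

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. *Ann. Statist.* 48.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41.

Hladík, M. (2008). Description of symmetric and skew-symmetric solution set. *SIAM J. Matrix Anal. Appl.* 30.

Koren, M. (1973). Extreme degree sequences of simple graphs. *J. Combin. Theory Ser. B* 15.

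Kuchibhotla, A. K., Brown, L. D., Buja, A. and Cai, J. (2019). All of linear regression. arXiv:1910.06386.

Kuchibhotla, A. K., Brown, L. D., Buja, A., George, E. I. and Zhao, L. (2018). Valid post-selection inference in assumption-lean linear regression. arXiv:1806.04119. A later version, with J. Cai, appeared in *Ann. Statist.* 48 (2020). Our numbering follows the preprint.

Kuchibhotla, A. K., Brown, L. D., Buja, A., George, E. I. and Zhao, L. (2018b). Uniform-in-submodel bounds for linear regression in a model free framework. arXiv:1802.05801.

Oettli, W. and Prager, W. (1964). Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.* 6.

Pitman, J. (2001). Random mappings, forests, and subsets associated with Abel–Cayley–Hurwitz multinomial expansions. *Sém. Lothar. Combin.* 46.

Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canad. J. Math.* 26.

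Stanley, R. P. (1991). A zonotope associated with graphical degree sequences. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4.

---

## APPENDIX

## A. Proof of Proposition 4.1

Put $\omega_j=w_j/\|w\|_1$ for $0\le j\le s$, and $\nu=\|\omega\|_2$.

Fix $S\subseteq[s]$. By the matrix-tree theorem, the probability that iteration leads every point of $[s]\setminus S$ into $S\cup\{0\}$ is the principal minor of $I-\mathbf 1\omega^\top$ on $[s]\setminus S$. This minor equals $\omega_0+\omega(S)$. Hence the probability that $S$ is the set of cyclic points, and that $f$ acts on it as a given permutation, is
$$\{\omega_0+\omega(S)\}\prod_{j\in S}\omega_j .$$

It follows that, given the cyclic points, the permutation is uniform. The displayed quantity is also the probability that independent draws from $\omega$ begin with a given ordering of $S$ and continue with an element of $S\cup\{0\}$. So the number of cyclic points has the law of $T-1$, where $T$ is the index of the first draw that is $0$ or a repeat. In particular,
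$$\mathbb P(T>m)=m!\,e_m(\omega_1,\dots,\omega_s),\tag{A.1}$$
where $e_m$ is the elementary symmetric polynomial.

Let $a_m$ be the probability that a uniform permutation of $m$ points has only odd cycles. Its generating function is $\exp(\sum_{\ell\text{ odd}}z^\ell/\ell)=(1+z)(1-z^2)^{-1/2}$. Thus $a_{2l}=a_{2l+1}=\binom{2l}l4^{-l}$. This sequence is nonincreasing, and Wallis' inequalities give
$$\sqrt{2/\pi}\le a_m\sqrt{m+1}\le\sqrt2,\qquad a_m\sim\sqrt{2/(\pi m)}.$$
We have $q(w)=\mathbb E\,a_{T-1}$.

*Upper bound.* A union bound gives $\mathbb P(T\le x)\le\min\{1,\,x\nu+x^2\nu^2/2\}\le2x\nu$. Therefore
$$\mathbb E\,T^{-1/2}\le\int_0^\infty\min(1,2\nu/u^2)\,du=2\sqrt{2\nu},$$
and $q(w)\le4\sqrt\nu$.

*Lower bound.* By (A.1),
$$\mathbb E\,T=\int_0^\infty e^{-t}\prod_{j=1}^s(1+\omega_jt)\,dt\le\int_0^\infty\prod_{j=0}^s(1+\omega_jt)e^{-\omega_jt}\,dt .$$
Use $x-\log(1+x)\ge x^2/\{2(1+x)\}$ and $\omega_j\le\nu$. The last integrand is at most
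$$\exp\left(-\frac{\nu^2t^2}{2(1+\nu t)}\right)\le\min\{1,e^{-(\nu t-1)/2}\}.$$
Thus $\mathbb E\,T\le3/\nu$. Jensen's inequality gives $q(w)\ge\sqrt{2\nu/(3\pi)}\ge\sqrt\nu/3$.

*The extremal case.* By Maclaurin's inequality, (A.1) is largest, for every $m$, at $\omega=(0,1/s,\dots,1/s)$. Since $a_m$ is nonincreasing, $q(w)\ge q_s$. For these weights,
$$q_s=\sum_{m=1}^sa_m\frac ms\prod_{i=1}^{m-1}\Big(1-\frac is\Big).$$
The product is at most $e^{-m(m-1)/(2s)}$ and tends to $e^{-x^2/2}$ when $m/\sqrt s\to x$. Dominated convergence gives the stated limit. ∎

## B. A Second Moment Lemma

The following lemma adapts the second moment method of sparse signal detection; see, for example, Baraud (2002).

Let $(h_i)_{i\in\mathcal I}$ be finitely many independent random variables with densities $f_i$. Let each $M$ in a finite family $\mathcal N$ have a set $I(M)\subseteq\mathcal I$ of size $d$. Assume that:

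- each $S\subseteq\mathcal I$ lies in $I(M)$ for at most a fraction $\vartheta^{|S|}$ of the family;
- certain indices, called *good*, have an interval $J_i$ on which $f_i\ge1/(L|J_i|)$.

Call $M$ good if all indices in $I(M)$ are good. For good $M$, let $F_M$ be a Borel subset of the box $\prod_{i\in I(M)}J_i$, with relative volume $u_M$. For other $M$, set $F_M=\emptyset$ and $u_M=0$. Let $\bar u$ be the average of $u_M$ over $\mathcal N$.

**Lemma B.1.** *In this setting,*
$$\bar u^{\,2}\ \mathbb P\big(h(I(M))\notin F_M\text{ for all }M\big)\le(1+L\vartheta)^d-1 .$$

*Proof.* For good $i$, let $\ell_i=\mathbb 1\{h_i\in J_i\}/(|J_i|f_i(h_i))$. Then $\mathbb E\ell_i=1$ and $\mathbb E\ell_i^2\le L$. For good $M$, set
$$\Xi_M=\mathbb 1\{h(I(M))\in F_M\}\prod_{i\in I(M)}\ell_i,$$
and set $\Xi_M=0$ otherwise. Then $\mathbb E\,\Xi_M=u_M$.

Let $S=I(M)\cap I(M')$. The covariance of $\Xi_M$ and $\Xi_{M'}$ is zero if $S$ is empty, and at most $L^{|S|}$ otherwise. Summing over the possible intersections shows that the average of the $\Xi_M$ has variance at most $(1+L\vartheta)^d-1$. This average has mean $\bar u$ and vanishes on the event in the lemma. Apply Chebyshev's inequality. ∎

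We apply the lemma to a posterior distribution. The target $\beta_M$ will depend on $h$ only through $h(I(M))$, and $F_M$ will be the part of the box where $\beta_M(h)\notin\hat{\mathcal C}_M$.

Suppose that, for data in an event of probability tending to one, the lemma applies with right side at most $\epsilon_n^3$, where $\epsilon_n\to0$. Then simultaneous coverage and $\bar u>\epsilon_n$ occur together with probability at most $\epsilon_n+o(1)$. For a valid procedure, it follows that $\bar u\le\epsilon_n$ with probability at least $1-\alpha-o(1)$. On that event, Markov's inequality gives
$$u_M\le\sqrt{\epsilon_n}\quad\text{for all but a fraction }\sqrt{\epsilon_n}\text{ of }\mathcal N.\tag{B.1}$$

## C. Proof of Theorem 5.1

Choose $\tau\in(0,\varepsilon/2)$ so small that
$$\left(\frac{(1-\tau)^2}{1+2\tau}\right)^s>1-\frac\varepsilon2,\tag{C.1}$$
and choose an integer $G\ge s^2/\tau$. Constants below depend only on $(s,\varepsilon,\lambda,\kappa)$.

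### Step 1: The family

Put $N=\lfloor p^{1/(G+2)}\rfloor$. Give covariates labels $(g,a)\in[G]\times[N]^{\{0,\dots,G\}}$, using every label equally often. Fewer than $GN^{G+1}=o(p)$ covariates need be left unlabelled. We call $g$ the *group* of the covariate, and write $a_j$ for the second part of the label of covariate $j$. The response alone forms group $0$.

A model is *regular* if its members are labelled and lie in different groups. For large $n$, at least a fraction $1-\tau$ of the models of size $s$ are regular.

Let $\mathcal T=\{(g,l):1\le g\le G,\ 0\le l\le g\}$ be the set of *types*. For $t=(g,l)$, set
$$c_t=\kappa\ \text{ if }l=0,\qquad c_t=1\ \text{ if }0<l<g,\qquad c_t=\tfrac12\ \text{ if }l=g.$$
Choose $b$ and then $\rho>0$ so that
$$\tau\min(1,\kappa)\,b\ge6\sqrt{(1+|\mathcal T|)(G+3)}\tag{C.2}$$
and
$$|\mathcal T|\left\{\rho+\sqrt\rho\,\big(b\max(1,\kappa)+1\big)^2\right\}\le\min\{\varepsilon,\lambda/(2s)\}.\tag{C.3}$$

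Let $\mathcal I=\mathcal T\times[N]$. For $h\in[-\tau,\tau]^{\mathcal I}$, define the law $P_h$ as follows. With probability $1-|\mathcal T|\rho$, draw $Z$ from $P_0$. Otherwise the observation has a type, each type having probability $\rho$. An observation of type $t=(g,l)$ is generated by drawing independent signs $\xi_1,\dots,\xi_N$ with $\mathbb E\xi_a=h_{t,a}$ and setting
$$Z=\rho^{-1/4}(bc_tU+V).$$
Here $U$ is the indicator vector of group $l$, while $V(j)=\xi_{a_j(l)}$ for $j$ in group $g$ and $V(j)=0$ otherwise.

Let $\mathcal P_n=\{P_h\}$. Its members are bounded by a constant, and (C.3) gives (a).

### Step 2: The quantiles

For an observation of type $t$,
$$ZZ^\top=\rho^{-1/2}\left\{bc_t(UV^\top+VU^\top)+b^2c_t^2UU^\top+VV^\top\right\}.\tag{C.4}$$
We bound the centered sample averages of the three terms. All bounds hold with probability tending to one, uniformly in $h$.

Let $D_{t,a}$ be the centered average of $\rho^{-1/2}\mathbb 1\{\text{type }t\}\xi_a$. The summands are bounded by a constant and have variance at most one. Since $\log N=o(n)$, Bernstein's inequality gives
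$$\max_{t,a}|D_{t,a}|\le(1+\tau)\sqrt{2\log N/n}.$$
The first term of (C.4) contributes $\kappa b$ times one $D_{t,a}$ to an entry of $\hat\Gamma-\Gamma$. To an entry of $\hat\Sigma-\Sigma$ it contributes $b$ times one $D_{t,a}$, or $b$ times the mean of two. It contributes nothing to entries involving an unlabelled covariate.

The second term depends only on the counts $n_t$ of the types. Its contribution is $O_p(n^{-1/2})=o_p(\sqrt{\log N/n})$.

Combine the third term with the observations from $P_0$. The resulting entries are bounded and have second moments at most $1+|\mathcal T|$. By Bernstein's inequality, their contribution is at most $3\sqrt{(1+|\mathcal T|)\log p/n}$.

For large $n$ we have $\log p\le(G+3)\log N$. By (C.2), part (b) holds with
$$\delta=(1+2\tau)\,b\sqrt{2\log N/n},\qquad\gamma=\kappa\delta .$$

### Step 3: Dependence of the target on $h$

Let $M$ be regular. Within $M\cup\{0\}$, the matrix $VV^\top$ vanishes off the diagonal, and its diagonal does not depend on the signs. By (C.4), each of the $d=s(s+3)/2$ distinct entries of $(\Gamma(M),\Sigma(M))$ is therefore an affine function of a single coordinate of $h$. For $j$ in group $g$ and $k$ in group $l\le g$, the coordinate governing entry $(j,k)$ is $((g,l),a_j(l))$. The slope is $\kappa b\sqrt\rho$ for $\Gamma(M)$ and $b\sqrt\rho$ for $\Sigma(M)$.

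These $d$ coordinates have different types. Call their set $I(M)$. Given the groups of a uniformly chosen regular model, its labels $a_j(l)$ are independent and uniform on $[N]$. So the regular models satisfy the first assumption of Lemma B.1 with $\vartheta=1/N$.

### Step 4: The posterior

Give $h$ the uniform prior on $[-\tau,\tau]^{\mathcal I}$. Condition on the observations, their types, all the signs, and the randomization of the procedure. For $i=(t,a)$, let $\bar\xi_i$ be the mean of the $n_t$ corresponding signs. The coordinates $h_i$ are conditionally independent, with densities
$$f_i(x)\propto\exp\{-n_t\,\mathrm{kl}(\bar\xi_i,x)\}\ \text{ on }[-\tau,\tau],\qquad \mathrm{kl}(y,x)=\int_x^y\frac{y-u}{1-u^2}\,du .$$

Set $\Delta=(1-\tau)\sqrt{2\log N/(n\rho)}$ and $J_i=[\bar\xi_i-\Delta,\bar\xi_i+\Delta]$. Call $i$ good if $J_i\subseteq[-\tau,\tau]$. We have $\Delta\to0$, and Hoeffding's inequality gives $\max_i|\bar\xi_i-h_i|=o_p(1)$. Each index is thus good with probability tending to one, uniformly in the index. Hence all but an $o_p(1)$ fraction of the regular models are good.

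For $x,y\in[-\tau,\tau]$,
$$\frac{(x-y)^2}2\le\mathrm{kl}(y,x)\le\frac{(x-y)^2}{2(1-\tau^2)}.$$
With probability tending to one, $n\rho/2\le n_t\le(1+\tau)n\rho$ for all $t$. On this event, for large $n$, good $i$ and $x\in J_i$,
$$|J_i|f_i(x)\ge2\Delta\sqrt{\frac{n_t}{2\pi}}\exp\left(-\frac{n_t\Delta^2}{2(1-\tau^2)}\right)\ge N^{-(1-\tau)} .$$
Lemma B.1 therefore applies with $L\vartheta=N^{-\tau}$. Since $d$ is fixed, (B.1) holds with probability at least $1-\alpha-o(1)$.

### Step 5: From the box to the volume

Let $M$ be regular and good. Let $(\tilde\Sigma,\tilde\Gamma)$ be the value of $(\Sigma(M),\Gamma(M))$ at the center of its box, and put
$$(\gamma',\delta')=\frac{1-\tau}{1+2\tau}(\gamma,\delta).$$
Let $h(I(M))$ be uniform on the box. By Step 3, $(\Sigma(M),\Gamma(M))=(\tilde\Sigma+E,\tilde\Gamma-e)$. Here $e$ is uniform on $[-\gamma',\gamma']^s$, and $E$ is an independent uniform symmetric matrix with entries in $[-\delta',\delta']$. Conditioning on $E$ shows that $\beta_M$ has density
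$$\varphi(\theta)=(2\gamma')^{-s}\,\mathbb E\left[\det(\tilde\Sigma+E)\,\mathbb 1\big\{\|\tilde\Gamma-(\tilde\Sigma+E)\theta\|_\infty\le\gamma'\big\}\right].$$

Let $\tilde{\mathcal S}$ be the region of Section 3.1 built from $(\tilde\Sigma,\tilde\Gamma)$ with tolerances $(1-\tau)(\gamma',\delta')$. Each $\theta\in\tilde{\mathcal S}$ is the target under some $P_h$, so (a) gives $\|\theta\|_1\le4s/\lambda$. For such $\theta$ there is a symmetric $E_0$ with
$$\|E_0\|_\infty\le(1-\tau)\delta',\qquad\|\tilde\Gamma-(\tilde\Sigma+E_0)\theta\|_\infty\le(1-\tau)\gamma'.$$
The indicator in $\varphi(\theta)$ equals one whenever $\|E-E_0\|_\infty\le\tau\min\{1,\kappa\lambda/(4s)\}\delta'$. This event has a fixed positive probability. Since also $\det(\tilde\Sigma+E)\ge(\lambda/2)^s$, we obtain $\varphi\ge c_0\delta^{-s}$ on $\tilde{\mathcal S}$ for a constant $c_0>0$. Consequently,
$$\mathbf{Leb}(\tilde{\mathcal S}\setminus\hat{\mathcal C}_M)\le u_M\delta^s/c_0.\tag{C.5}$$

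With probability tending to one, both $(\tilde\Sigma,\tilde\Gamma)$ and $(\hat\Sigma(M),\hat\Gamma(M))$ are within $o(1)$ of the true moments, uniformly over good $M$. The true moments are bounded, and $\lambda_{\min}(\Sigma(M))\ge\lambda/2$. By Theorem 4.1, $\delta^{-s}\mathbf{Leb}(\mathcal Z(\theta))$ is a continuous function of $\theta$ that does not depend on $n$ and is at least $(2\kappa)^s$. Applying (4.2) to both regions gives, uniformly,
$$\mathbf{Leb}(\tilde{\mathcal S})=(1+o(1))\left(\frac{(1-\tau)^2}{1+2\tau}\right)^s\mathbf{Leb}(\hat{\mathcal S}_M),$$
and both volumes are of order $\delta^s$.

Combining this with (B.1), (C.1) and (C.5), the event in (c) has probability at least $1-\alpha-o(1)$ under the prior mixture. That event depends only on the sample and the randomization. It therefore has at least this probability under some $P_h$. ∎

## D. Proof of Theorem 5.2

### Upper bound

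Each product $Z(j)Z(k)$ is bounded by $s$ and has variance at most $2$. Since $s\delta\to0$, Bernstein's inequality bounds the probability that a given entry has error above $\delta$ by $2p^{-4+o(1)}$. Hence $\mathbb P(\mathcal E)\to1$, which gives validity.

On $\mathcal E$, for large $n$, we have $\lambda_{\min}(\hat\Sigma(M))\ge1/8$ and $\eta\le8s\delta\to0$. From $\beta_M^\top\Sigma(M)\beta_M\le\mathbb EY^2\le\sqrt2$ we get $\|\beta_M\|_1\le3\sqrt s$. Applying (4.1) at $\theta=\beta_M$ gives $W(\hat\beta_M)\le(1+\eta)\delta(1+3\sqrt s)$. The proof of Theorem 4.2 shows that
$$\mathbf{Leb}(\hat{\mathcal R}_M)^{1/s}\le\frac{16\,W(\hat\beta_M)}{1-\eta},$$
which proves (a).

### Lower bound

*The family.* Let $\rho=s^{-2}$ and $h\in[1/32,1/16]^p$. An observation is of one of two kinds.

- With probability $1-\rho$, the response $Y$ is a fair sign and $X(j)=Y\xi_j$. The $\xi_j$ are signs with mean $s^{-1/2}$, independent of each other and of $Y$.
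- With probability $\rho$, $Y=0$ and $X(j)=\sqrt s\,B_j$. The $B_j$ are independent Bernoulli variables with means $h_j$.

For $|M|=s$, writing $h$ for $h(M)$,
$$\Gamma(M)=(1-\rho)s^{-1/2}\mathbf 1,\qquad\Sigma(M)=(1-\rho)\Sigma_0+F(h),$$
where
$$\Sigma_0=(1-s^{-1})I+s^{-1}\mathbf 1\mathbf 1^\top,\qquad F(h)=s^{-1}\{hh^\top+\operatorname{diag}(h_j-h_j^2)\}.$$
The eigenvalues of $\Sigma(M)$ lie in $[3/8,3]$, and these laws belong to $\mathcal Q_n$.

*The target moves with $h$.* In the maximum absolute row sum norm, $\Sigma_0^{-1}$ has norm at most $4$ and $F(h)$ has norm at most $1/16$. Thus $A=\Sigma_0^{-1}F(h)/(1-\rho)$ has norm at most $1/3$. Since
$$\beta_M=(I+A)^{-1}\frac{\mathbf 1}{\sqrt s\,(2-1/s)},$$
every coordinate of $\beta_M$ lies in $[1/(4\sqrt s),1/\sqrt s]$.

Take $h,h'$ with targets $\beta,\beta'$, and let $\Sigma'$ be the matrix at $h'$. Put $v=h-h'$ and $m=(h+h')/2$. Then
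$$s\,\Sigma'(\beta'-\beta)=s\{F(h)-F(h')\}\beta=(m^\top\beta)v+(\beta^\top v)m+\big((1-2m_j)\beta_jv_j\big)_j .$$
Take the inner product with $z=(\beta_jv_j/m_j)_j$. The last two terms give nonnegative contributions. We have $m^\top\beta\ge\sqrt s/128$ and $4\le\sqrt s\,\beta_j/m_j\le32$. The inner product is therefore at least $\|v\|_2^2/32$, while $\|z\|_2\le32\|v\|_2/\sqrt s$. Using $\|\Sigma'\|_{op}\le3$, we obtain
$$\|h-h'\|_2\le3072\sqrt s\,\|\beta-\beta'\|_2.\tag{D.1}$$

*The posterior.* Give $h$ the uniform prior. Let $n_1$ be the number of observations with $Y=0$, and let $\bar B_j$ be the mean of $B_j$ over them. Put $\sigma=\sqrt{\log p/(n\rho)}$, which tends to zero. With probability tending to one,
$$n\rho/2\le n_1\le2n\rho,\qquad\max_j|\bar B_j-h_j|\le2\sigma .$$
In particular, with probability tending to one, $n_1$ is in this range and each $\bar B_j$ is within $2\sigma$ of $[1/32,1/16]$. Consider such data.

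The $h_j$ are independent under the posterior, and their densities satisfy
$$(\log f_j)'(x)=\frac{n_1(\bar B_j-x)}{x(1-x)},\qquad(\log f_j)''(x)\le-n_1 .$$
The mode $x_j^*$ is the point of $[1/32,1/16]$ nearest to $\bar B_j$. The bound on the second derivative gives $f_j(x_j^*)\ge\sqrt{n_1/(2\pi)}$.

Let $J_j\subseteq[1/32,1/16]$ be an interval of length $\sigma/1536$ containing $x_j^*$. On this interval $|(\log f_j)'|\le384\,n\rho\sigma$, so $f_j\ge p^{-1/4}f_j(x_j^*)$. Since $\sigma\sqrt{n_1}\to\infty$, it follows that $|J_j|f_j\ge p^{-1/4}$ on $J_j$ for large $n$.

*Conclusion.* Apply Lemma B.1 to all models of size $s$, with $I(M)=M$, $\vartheta=s/p$ and $L=p^{1/4}$. Because $s\le p^{1/3}$, its right side is at most $\exp(p^{-1/12})-1$, which tends to zero. By (B.1), with probability at least $1-\alpha-o(1)$, all but a vanishing fraction of the models have $u_M\le1/2$.

For such a model, at least half of the box is mapped into $\hat{\mathcal C}_M$. By (D.1), the inverse map is Lipschitz with constant $3072\sqrt s$. Therefore
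$$\mathbf{Leb}(\hat{\mathcal C}_M)\ge\frac12\left(\frac{\sigma}{1536\cdot3072\,\sqrt s}\right)^s .$$
Since $\sigma/\sqrt s=\sqrt{s\log p/n}$, this proves the bound in (b) under the prior mixture, and hence under some member of the family. ∎
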